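# Maximum entropy GFlowNets in stochastic environments with optimistic soft Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic acyclic environment with one initial state, soft Q-learning with a corrected terminal reward samples a prescribed distribution and has the largest entropy among policies that do so. We extend this theorem to stochastic transitions, random initial states, cycles, and targets that no policy attains. The fixed correction is replaced by a pointwise update of the reward, whose policies converge to the maximum entropy sampler whenever the target is attainable. If $H\ge1$ bounds the entropy of a policy, mixing the policies of $O(H/\varepsilon)$ rounds comes within $\varepsilon$ of the smallest possible $\ell_1$ error, whatever the number of states. One more logarithmic factor yields a single terminal reward that also controls the entropy. We prove that every deterministic method needs $\Omega\big((H/\varepsilon)/\log(H/\varepsilon)\big)$ rounds of soft Q-learning.

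## 1 INTRODUCTION

A Generative Flow Network (GFN; Bengio et al., 2021) builds an object step by step, so that the finished object follows a target known up to normalization. Many policies usually have this property. Mohammadpour et al. (2024) showed that soft Q-learning finds the one of largest entropy when the terminal reward is $\log\tilde p-\log n$, where $\tilde p$ is the target and $n$ counts the trajectories leading to a state. They call this generative soft Q-learning (GSQL). Their theorem needs deterministic transitions, no cycles, and one initial state. They leave open the stochastic case and the definition of its inverted MDP.

Subsequent versions of the connection retain determinism. Tiapkin et al. (2024) and Deleu et al. (2024) allow any fixed backward policy, and Morozov et al. (2025) allow cycles. Ito and Kashima (2026) treat a random initial state by reduction to a Schrödinger bridge. For stochastic transitions, the constraints of Pan et al. (2023) can be unsatisfiable, while those of Jiralerspong et al. (2024) do not prescribe the terminal distribution.

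Maximum causal entropy duality (Ziebart et al., 2010) shows that a suitable reward exists when the target is in the relative interior of the attainable set. It does not say how much soft Q-learning is needed to find that reward. We answer this question up to logarithmic factors, for all positive targets. Our contributions are the following.

1. We define the trajectory count and the inverted MDP for stochastic transitions.
2. We introduce optimistic GSQL. It converges to the maximum entropy sampler of every attainable target, and contains GSQL as a special case.
3. We prove an $O(H/\varepsilon)$ bound on its number of rounds, with absolute constants. The bound holds for unattainable targets and tolerates inexact solvers.
4. We show that no deterministic method can improve this bound by more than a logarithmic factor, and that simply repeating GSQL can take $\Omega(H/\varepsilon^2)$ rounds.

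## 2 BACKGROUND AND NOTATION

A Markov decision process (MDP) has a finite state set $\mathcal S$, terminal states $\mathcal T\subset\mathcal S$, a finite nonempty action set $\mathbb A(s)$ at each $s\notin\mathcal T$, a kernel $P(s'|s,a)$, and an initial distribution $P_0$. We assume that every state can be reached, and can reach $\mathcal T$, with positive probability.

A policy $\pi$ may depend on the history, but its trajectory length $T$ must have finite expectation. We write $\mathbb P_\pi$ for its trajectory distribution and $\mu_\pi$ for its terminal distribution. Policies with the same $\mathbb P_\pi$ are identified. Drawing one of finitely many policies at the start of an episode defines another policy, their *mixture*.

The target is $p=\tilde p/Z$, a positive distribution on $\mathcal T$. The error of a policy is
$$\operatorname{err}(\pi)=\|\mu_\pi-p\|_1 .$$
A distribution is *attainable* if it equals $\mu_\pi$ for some $\pi$. The two lemmas of this section are standard.

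### 2.1 GENERATIVE FLOW NETWORKS

A *flow* is a vector $F(s,a)\ge0$ satisfying
$$\sum_{a'}F(s',a')=P_0(s')+\sum_{s,a}F(s,a)P(s'|s,a)\qquad(s'\notin\mathcal T).\tag{FM}$$
Its terminal distribution is the right-hand side evaluated at $s'\in\mathcal T$.

**Lemma 1.** The expected visit counts of a policy form a flow with the same terminal distribution. Conversely, the terminal distribution of a flow $F$ is attained by the Markov policy $\pi(a|s)\propto F(s,a)$. In particular, the attainable distributions form a polytope.

Fix a running reward $r(s,a)$. With $\pi_t$ denoting the action distribution given the history at time $t$, define
$$\mathbb H(\pi)=\mathbb E_\pi\sum_{t<T}\big[r(s_t,a_t)-\log\pi_t(a_t)\big].$$
For $r=0$ this is the flow entropy. If $r(s,a)$ is the entropy of $P(\cdot|s,a)$, it is the entropy of the whole trajectory, up to a constant. We call $\mathbb H$ the entropy in all cases.

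### 2.2 SOFT Q-LEARNING

For a terminal reward $R:\mathcal T\to\mathbb R$, the soft Bellman equation is
$$Q(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\log\sum_a e^{Q(s,a)},\qquad V|_{\mathcal T}=R.\tag{1}$$

**Assumption 1.** Equation (1) has a solution for $R=0$.

This holds in acyclic MDPs, by backward induction. It holds under discounting, modelled as termination with probability at least $1-\gamma>0$ per step, by contraction. It holds in every MDP if $r(s,a)=-\log|\mathbb A(s)|$, with $V=0$. Some condition is needed, since a cycle with no cost can make the entropy unbounded.

**Lemma 2.** For every $R$, equation (1) has a unique solution $(V_R,Q_R)$, and $\pi_R(a|s)=e^{Q_R(s,a)-V_R(s)}$ is a policy. With $\Phi(R)=\mathbb E_{P_0}V_R$, every policy $\pi$ satisfies
$$\mathbb H(\pi)+\langle R,\mu_\pi\rangle=\Phi(R)-\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_R}).\tag{2}$$

In particular, $\mathbb H_{\max}:=\max_\pi\mathbb H(\pi)=\Phi(0)$.

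## 3 FROM SOFT Q-LEARNING TO STOCHASTIC MAXIMUM ENTROPY GFNs

We first extend the trajectory count, then construct the reward, and finally bound the cost of any such construction from below. Proofs are deferred to the appendix.

**Proposition 1.** For every $R$, the linear system
$$n_R(s')=P_0(s')e^{\Phi(R)-V_R(s')}+\sum_{s,a}n_R(s)P(s'|s,a)e^{Q_R(s,a)-V_R(s')}\qquad(s'\in\mathcal S)\tag{3}$$
has a unique solution. The terminal distribution and the backward policy of $\pi_R$ are
$$\mu_{\pi_R}(x)=n_R(x)e^{R(x)-\Phi(R)},\qquad q(s,a|s')=\frac{n_R(s)}{n_R(s')}P(s'|s,a)e^{Q_R(s,a)-V_R(s')}.$$

Taking logarithms turns (3) into a soft Bellman equation for $\log n_R$ in a *deterministic* inverted MDP. At $s'$, the action $(s,a)$ moves to $s$ and earns
$$\log P(s'|s,a)+Q_R(s,a)-V_R(s').$$
The first term of (3) corresponds to a stopping action at initial states.

We call solving (1) and (3) for one reward a *round*. After the first round, $Z=\mathbb E_{\mu_{\pi_R}}[\tilde p/\mu_{\pi_R}]$ follows from one policy evaluation, so we treat $p$ as known.

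With deterministic acyclic transitions, one initial state and $r=0$, the exponents in (3) vanish, and $n_R=n$ for all $R$. In general $n_R$ depends on $R$, and the formula $R=\log\tilde p-\log n_R$ becomes an equation. Section 4 shows that it may have no solution and that iterating it is slow. We instead accumulate the relative errors of past rounds.

**Definition 1 (optimistic GSQL).** Fix a reward $R_0$ and $\theta\in[0,\frac14]$. Let $c=1/25$, let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set $u_0=w_0=0$. Write
$$R_k=R_0+w_k,\qquad\pi_k=\pi_{R_k},\qquad\mu_k=\mu_{\pi_k},\qquad d_k=1-\mu_k/p.$$
For $k\ge1$, update separately at each terminal state:
$$\begin{aligned}y_k&=\operatorname{clip}\big(u_{k-1}+2(d_{k-1}-\theta u_{k-1})\big),\\ w_k&=(1-\theta)w_{k-1}+c\,y_k,\\ u_k&=(1-\theta)u_{k-1}+d_k.\end{aligned}$$

### 3.1 Entropy and error of optimistic GSQL

Let $K(\pi)=\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_0})$. For $R_0=0$, Lemma 2 gives $K(\pi)=\mathbb H_{\max}-\mathbb H(\pi)$.

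**Theorem 1.** Under Assumption 1, optimistic GSQL has the following properties.

**(a)** Each $\pi_k$ uniquely maximizes $\mathbb H$ among policies with terminal distribution $\mu_k$. If $p$ is attainable, a unique policy $\pi^*$ maximizes $\mathbb H$ subject to $\mu_\pi=p$. It is Markov, and for $\theta=0$ we have $\mathbb P_{\pi_k}\to\mathbb P_{\pi^*}$ in total variation.

**(b)** For $\theta=0$, the uniform mixture $\bar\pi_k$ of $\pi_1,\dots,\pi_k$ satisfies, for every policy $\pi$,
$$\operatorname{err}(\bar\pi_k)\le\operatorname{err}(\pi)+\frac{25K(\pi)+1/2}{k}.$$

**(c)** For $\theta>0$, put $\xi_k=\theta^{-3/2}(1-\theta)^{k/2}$. For every policy $\pi$,
$$\operatorname{err}(\pi_k)\le\operatorname{err}(\pi)+\theta\big(25K(\pi)+\tfrac12\big)+\xi_k.$$
If $p$ is attainable, then also $K(\pi_k)\le K(\pi^*)+\xi_k$.

**Remark 1.** In the setting of Mohammadpour et al. (2024), take $R_0=\log\tilde p-\log n$. Proposition 1 gives $\mu_0=p$, so all updates vanish and every iterate is GSQL. Part (a) is then their maximum entropy theorem.

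**Corollary 1.** Let $r=0$, $R_0=0$, $H\ge\mathbb H_{\max}$ and $0<\varepsilon\le\frac14$. Put $\lambda=(25H+1)/\varepsilon$.

- If $\theta=0$ and $k\ge\lambda$, then $\operatorname{err}(\bar\pi_k)\le\min_\pi\operatorname{err}(\pi)+\varepsilon$.
- If $\theta=1/\lambda$ and $k\ge6\lambda\log\lambda$, then $\operatorname{err}(\pi_k)\le\min_\pi\operatorname{err}(\pi)+\varepsilon$. For attainable $p$, we also have $\mathbb H(\pi_k)\ge\mathbb H(\pi^*)-\varepsilon$.

With horizon $T_{\max}$ and at most $A$ actions per state, one can take $H=T_{\max}\log A$. Neither the number of states nor the smallest value of $p$ or $P$ enters. By Lemma 1, averaging flows turns $\bar\pi_k$ into a Markov policy with the same error.

The main difficulty is that $\mu_k/p$ can be very large, so the relative errors $d_k$ have no useful uniform bound. The factor $2$ in Definition 1 addresses this. Looking ahead by two steps makes the update incur a loss only when the new error differs from the old one by a constant fraction of the predicted step. That loss is paid for by the Hellinger distance between $\mu_{k-1}$ and $\mu_k$ (Lemma 3 in the appendix).

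Errors made within the rounds do not accumulate.

**Proposition 2.** Let $\theta=0$. Suppose each round $j\ge0$ returns a policy $\hat\pi_j$ and a vector $\hat\mu_j\ge0$ with
$$\mathbb H(\hat\pi_j)+\langle R_j,\mu_{\hat\pi_j}\rangle\ge\Phi(R_j)-\eta,\qquad\|\hat\mu_j-\mu_{\hat\pi_j}\|_1\le\eta.$$
If the updates use $\hat\mu_j$ in place of $\mu_j$, the uniform mixture of $\hat\pi_1,\dots,\hat\pi_k$ satisfies Theorem 1(b) with $510\eta$ added to the right-hand side.

### 3.2 The number of rounds is nearly optimal

Consider a method that knows the states, actions, $P_0$ and $p$, and learns about $P$ only through rounds. In each round it submits any reward $R$ and receives $V_R$, $Q_R$ and $n_R$ exactly. It may then output any policy. In the setting of GSQL two rounds give zero error: the first reveals $n$ and the second gives the sampler.

**Theorem 2.** Let $k\ge1$ and $\beta\in(0,1)$. For every deterministic method using $k$ rounds, there is an acyclic MDP with $r=0$, an attainable target, and
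$$\mathbb H_{\max}\le8\beta k\log(8k+1),$$
on which the output has error at least $\beta/2$.

Take $\beta=3\varepsilon$, with $\varepsilon\le\frac14$ and $H\ge1$. Error $\varepsilon$ on all instances with $\mathbb H_{\max}\le H$ then requires $\Omega\big((H/\varepsilon)/\log(H/\varepsilon)\big)$ rounds.

## 4 A SIMPLE MDP

Take one initial state, two terminal states $+$ and $-$, and $0<\varepsilon\le\frac14$. There are $A\ge2$ fair actions, which reach $+$ with probability $\frac12$. One further action reaches $+$ with probability $\frac12+\varepsilon$. With $r=0$ we have $\mathbb H_{\max}=\log(A+1)$.

If $\rho=R(+)-R(-)$, soft Q-learning chooses the biased action with probability
$$\frac{e^{\varepsilon\rho}}{A+e^{\varepsilon\rho}}.\tag{4}$$
The target $p(+)=\frac12+t\varepsilon$, for $0<t<1$, therefore needs $\rho=\varepsilon^{-1}\log\frac{At}{1-t}$. This is unbounded in $t$, whereas $\log p$ is bounded. So no correction independent of the target can play the role of $n$.

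At $t=1$ the target is attainable, but no finite reward attains it. The limit in Theorem 1(a) is thus unavoidable.

**Proposition 3.** For $t=1$, the iteration $R_{k+1}=\log\tilde p-\log n_{R_k}$, started at $R_0=0$, has error at least $\varepsilon$ for all $k\le(\log A)/(5\varepsilon^2)$. The same holds for every mixture of these iterates.

Optimistic GSQL needs $O((\log A)/\varepsilon)$ rounds on this instance.

## 5 CONCLUSION

Soft Q-learning with a terminal reward continues to produce maximum entropy samplers when the environment is random. Randomness raises the worst-case number of rounds from a constant to $H/\varepsilon$, up to logarithmic factors.

The closest quantitative results come from optimal transport. When only the initial state is random, the iteration of Proposition 3 is Sinkhorn's algorithm. Its entropy-based bounds are of order $1/\varepsilon^2$ (Altschuler et al., 2017; Léger, 2021), and Wang (2026) obtains order $1/\varepsilon$ through a local analysis with instance-dependent constants.

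For an MDP with a single decision, minimizing the error is a box-simplex game. There the rate in Theorem 1(b) is already known through area convexity (Sherman, 2017; Jambulapati and Tian, 2023), and Jambulapati et al. (2022) treat regularized games. Our argument uses only identity (2) and data processing, which is why it applies to general MDPs.

Several ingredients are borrowed. Alternating planning with density estimation follows Hazan et al. (2019). Optimistic updates come from online learning (Rakhlin and Sridharan, 2013). Li et al. (2023) use clipped dual variables and step sizes inversely proportional to the target in optimal transport.

Theorem 2 combines a resisting oracle (Nemirovski and Yudin, 1983) with a counting of fractional coordinates in the style of Beck and Fiala (1981). Its geometric class sizes were suggested by Kuhn et al. (2016). Diakonikolas and Kornowski (2026) prove lower bounds for nonnegative matrix games in the different model of matrix-vector products.

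A logarithmic gap remains between our bounds. The lower bound covers deterministic methods and uses exponentially many actions. We count rounds, and make no claim about the samples or the network size needed to carry out one round.

## A PROOFS FOR SECTION 2

**Proof of Lemma 1.** Counting arrivals and departures gives (FM) for expected visit counts.

Conversely, let $F$ be a flow and $\pi(a|s)\propto F(s,a)$, with an arbitrary choice where $F(s,\cdot)=0$. By induction on $t$, the expected number of uses of $(s,a)$ in the first $t$ steps is at most $F(s,a)$. Hence $\mathbb E_\pi T<\infty$, and $\mu_\pi$ is bounded coordinatewise by the terminal distribution of $F$. Summing (FM) shows that the latter has mass one, so the two agree.

The attainable set is therefore a bounded linear image of a polyhedron, which is a polytope. ∎

**Proof of Lemma 2.** Let $V_0$ solve (1) for $R=0$. The soft Bellman operator is nonexpansive in the supremum norm, jointly in $R$ and the nonterminal values. It therefore maps the cube $\{\|V-V_0\|_\infty\le\|R\|_\infty\}$ into itself, and Brouwer's theorem gives a solution $V$.

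The associated $\pi_R$ gives every action positive probability, so under it $T$ has an exponential tail. Moreover,
$$\log\pi_R(a_t|s_t)=r(s_t,a_t)+\mathbb E[V(s_{t+1})|s_t,a_t]-V(s_t).$$
Sum over $t<T$ and take expectations under any policy $\pi$. The terms are bounded and $\mathbb E_\pi T<\infty$, so
$$\mathbb E_\pi\sum_{t<T}\log\pi_R(a_t|s_t)=\mathbb E_\pi\sum_{t<T}r(s_t,a_t)+\langle R,\mu_\pi\rangle-\mathbb E_{P_0}V.$$
Since $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_R})=\mathbb E_\pi\sum_{t<T}\log\big(\pi_t(a_t)/\pi_R(a_t|s_t)\big)$, this is (2).

The same computation started at $s$ identifies $V(s)$ as the maximum of the left side of (2) from $s$. This proves uniqueness. ∎

## B PROOFS FOR SECTION 3

**Proof of Proposition 1.** The chain driven by $\pi_R$ is absorbed from every state. Its expected visit counts $F(s)>0$ are thus the unique solution of
$$F(s')=P_0(s')+\sum_{s,a}F(s)\pi_R(a|s)P(s'|s,a).$$
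The substitution $F(s)=n_R(s)e^{V_R(s)-\Phi(R)}$ turns this system into (3). The two formulas follow from $\mu_{\pi_R}=F|_{\mathcal T}$ and from detailed balance, $F(s')q(s,a|s')=F(s)\pi_R(a|s)P(s'|s,a)$. ∎

### B.1 A scalar inequality

Let $\psi(t)=\max_{|y|\le1}(yt-y^2/2)$ be the Huber function. It is convex and 1-Lipschitz, with $\psi'=\operatorname{clip}$ and $\max(0,|t|-\frac12)\le\psi(t)\le|t|$.

**Lemma 3.** Let $\theta\in[0,\frac14]$, $u\in\mathbb R$ and $m,m'\ge0$. Put
$$b=1-m-\theta u,\qquad b'=1-m'-\theta u,\qquad y=\operatorname{clip}(u+2b),\qquad u'=u+b'.$$
Then
$$\psi(u')-(1-\theta)\psi(u)-y(1-m')+\tfrac\theta2y^2\le17\big(\sqrt m-\sqrt{m'}\big)^2.$$

*Proof.* Let $z=u+2b$, $\delta=|b-b'|=|m-m'|$, and $B(t)=\psi(t)-yt+y^2/2$. The left side equals $B(u')-(1-\theta)B(u)$. The function $B$ is convex and nonnegative, with
$$B(z)=0,\qquad|B'(t)|\le\min(2,|t-z|).$$

Let $I$ be the closed interval with endpoints $u+2\theta b=(1-\theta)u+\theta z$ and $z$. Convexity gives $B\le(1-\theta)B(u)$ on $I$. If $t_0$ is the point of $I$ nearest to $u'$, it therefore suffices to bound $X=B(u')-B(t_0)$. We may assume $X>0$, so that $u'\notin I$.

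The point $u+b$ lies in $I$, at distance at least $|b|/2$ from both endpoints, and at distance $\delta$ from $u'$. Hence $|b|\le2\delta$ and $|u'-t_0|\le\delta$. In particular $X\le2\delta$. There are two cases.

- If $t_0=z$, then $\delta\ge|b|$, so $|b'|\le2\delta$. Also $X\le(u'-z)^2/2\le\delta^2$.
- Otherwise $t_0=u+2\theta b$ and $b'=b-\delta\operatorname{sign}(b)$. Then $|b'|\le2\delta$ and $|u'-z|=\delta+|b|$. Integrating the bound on $B'$ and using $4(1-\theta)^2\ge2$ gives
$$X\le\tfrac12\big[(\delta+|b|)^2-4(1-\theta)^2b^2\big]\le\delta^2.$$

In both cases $X\le\min(\delta^2,2\delta)$ and $|b|,|b'|\le2\delta$. It follows that $|b+b'|=2\max(|b|,|b'|)-\delta\le3\delta$.

If $u'$ and $z$ were both below $-1$, then $B(u')=0$, contradicting $X>0$. So $u\ge-1-\max(0,b',2b)$, and
$$m+m'=2-b-b'-2\theta u\le\tfrac52+\max\big(-b-b',\,-b-\tfrac{b'}2,\,-b'\big)\le\tfrac52+3\delta.$$
Consequently $(\sqrt m+\sqrt{m'})^2\le5+6\delta$. Finally,
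$$(5+6\delta)X\le5\delta^2+12\delta^2=17(m-m')^2\le17(5+6\delta)\big(\sqrt m-\sqrt{m'}\big)^2.\qquad∎$$

### B.2 Proof of Theorem 1

Write $d_\pi=1-\mu_\pi/p$, so that $\mathbb E_p|d_\pi|=\operatorname{err}(\pi)$. Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Recall that $h^2\le\mathrm{KL}(\mu\|\nu)$ for distributions and $h^2\le\|\mu-\nu\|_1$ for nonnegative vectors.

Put $L(w)=\Phi(R_0)+\langle w,p\rangle-\Phi(R_0+w)$. Subtracting two instances of (2) gives, for all $\pi$ and $w$,
$$K(\pi)+\mathbb E_p[w\,d_\pi]=L(w)+\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_{R_0+w}}).\tag{5}$$

**A potential function.** Let $D_k=\mathrm{KL}(\mathbb P_{\pi_k}\|\mathbb P_{\pi_{k-1}})$ and $h_k=h(\mu_k,\mu_{k-1})$. Data processing gives $D_k\ge h_k^2$. Applying (5) to $\pi_k$, once with $w_k$ and once with $w_{k-1}$, yields
$$L(w_k)=(1-\theta)\big[L(w_{k-1})+D_k\big]+\theta K(\pi_k)+c\,\mathbb E_p[y_kd_k].\tag{6}$$

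Let $v_k=\theta w_k/c$. Then $v_k=(1-\theta)v_{k-1}+\theta y_k$, so
$$|v_k|\le1,\qquad v_k^2\le(1-\theta)v_{k-1}^2+\theta y_k^2.$$
Set $g_0=0$ and $g_k=(1-\theta)g_{k-1}+\theta K(\pi_k)$, and define
$$\Lambda_k=L(w_k)-\tfrac c2\mathbb E_pv_k^2,\qquad\Gamma_k=\Lambda_k-g_k-c\,\mathbb E_p\psi(u_k).$$
We use (6), and then Lemma 3 at each terminal state with $u=u_{k-1}$, $m=\mu_{k-1}/p$ and $m'=\mu_k/p$:
$$\begin{aligned}\Gamma_k-(1-\theta)\Gamma_{k-1}&\ge(1-\theta)D_k-c\,\mathbb E_p\big[\psi(u_k)-(1-\theta)\psi(u_{k-1})-y_kd_k+\tfrac\theta2y_k^2\big]\\&\ge\big(\tfrac34-\tfrac{17}{25}\big)h_k^2=\tfrac7{100}h_k^2.\end{aligned}\tag{7}$$
Since $\Gamma_0=0$, we have $\Gamma_k\ge0$ for all $k$.

**Part (b).** For $\theta=0$ we have $v_k=0$, $g_k=0$, $u_k=k\,d_{\bar\pi_k}$ and $|w_k|\le ck$. By (7) and (5),
$$c\,\mathbb E_p\psi(u_k)+\tfrac7{100}\sum_{j=1}^kh_j^2\le L(w_k)\le K(\pi)+ck\operatorname{err}(\pi).\tag{8}$$
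The left side is at least $c\big(k\operatorname{err}(\bar\pi_k)-\frac12\big)$. Dividing by $ck$ proves (b).

**Part (c).** Fix $k$ and define
$$G(\pi)=K(\pi)+c\,\mathbb E_p\psi(d_\pi/\theta),\qquad f(d)=c\,\mathbb E_p\big[\psi(d/\theta)-v_kd/\theta+v_k^2/2\big].$$
Since $|v_k|\le1$, the function $f$ is nonnegative and $(2c/\theta)$-Lipschitz in $L^1(p)$. By (5), every policy satisfies
$$G(\pi)=\Lambda_k+\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_k})+f(d_\pi)\ge\Lambda_k.\tag{9}$$

Let $\tilde\pi$ be the mixture with weight $(1-\theta)^k$ on $\pi_0$ and weight $\theta(1-\theta)^{k-j}$ on $\pi_j$ for $1\le j\le k$. Convexity of relative entropy and $K(\pi_0)=0$ give $K(\tilde\pi)\le g_k$. Also,
$$d_{\tilde\pi}/\theta=u_k+(1-\theta)^kd_0/\theta,\qquad\mathbb E_p|d_0|\le2.$$
With $\zeta=2c(1-\theta)^k/\theta$, the inequality $\Gamma_k\ge0$ therefore gives $G(\tilde\pi)\le\Lambda_k+\zeta$.

By (9), both $f(d_{\tilde\pi})$ and $\mathrm{KL}(\mathbb P_{\tilde\pi}\|\mathbb P_{\pi_k})$ are at most $\zeta$. Pinsker's inequality gives $\|\mu_{\tilde\pi}-\mu_k\|_1\le\sqrt{2\zeta}$. Hence, for every $\pi$,
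$$G(\pi_k)=\Lambda_k+f(d_k)\le G(\pi)+\zeta+\frac{2c}\theta\sqrt{2\zeta}\le G(\pi)+\frac{\xi_k}{10}.\tag{10}$$
For the last step, the two error terms are at most $0.04\,\xi_k$ and $0.032\,\xi_k$.

Multiply (10) by $\theta/c=25\theta\le25/4$. Using $K(\pi_k)\ge0$ and $|t|-\frac12\le\psi(t)\le|t|$ gives the error bound. If $\mu_\pi=p$, then $G(\pi)=K(\pi)$, and (10) gives $K(\pi_k)\le K(\pi)+\xi_k$.

**Part (a).** The first claim follows from (2). Now let $p$ be attainable and $\theta=0$.

*The terminal distributions converge.* Apply (8) to a policy of error zero. Since $p>0$, the sequence $u_k$ is bounded. Also $h_k\to0$, so $d_k-d_{k-1}\to0$. For every fixed $m$ it follows that $m\,d_k=u_{k+m}-u_k+o(1)$, and so
$$\limsup_k\|d_k\|_\infty\le\frac2m\sup_k\|u_k\|_\infty.$$
Letting $m\to\infty$ shows that $\mu_k\to p$.

*The divergences are asymptotically minimal.* Let $\kappa=\inf\{K(\pi):\mu_\pi=p\}$. A polytope agrees near each of its points with its tangent cone there. By Lemma 1, we can therefore write $\mu_k=(1-t_k)p+t_k\nu_k$, with $\nu_k$ attainable, $t_k\in[0,1]$ and $t_k\to0$.

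Each $\nu_k$ is attained by a mixture of finitely many fixed policies, one for each vertex. All these mixtures have $K\le C$ for some constant $C$. By (5), $\pi_k$ minimizes $K$ among policies with terminal distribution $\mu_k$. Convexity then gives
$$K(\pi_k)\le(1-t_k)\kappa+t_kC\longrightarrow\kappa.$$

*The policies converge.* Choose $\alpha>0$ with $\mathbb E_{\pi_0}e^{\alpha T}<\infty$. The Donsker–Varadhan inequality
$$\alpha\,\mathbb E_{\pi_k}T\le K(\pi_k)+\log\mathbb E_{\pi_0}e^{\alpha T}$$
bounds the expected lengths uniformly. Every subsequence has a further subsequence along which all $\pi_k(a|s)$ converge, say to $\pi^*(a|s)$. The probability of each trajectory then converges.

There are finitely many trajectories of each length, so Markov's inequality upgrades this to convergence in total variation. Fatou's lemma gives $\mathbb E_{\pi^*}T<\infty$. Thus $\pi^*$ is a Markov policy with $\mu_{\pi^*}=p$, and lower semicontinuity of relative entropy gives $K(\pi^*)=\kappa$.

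The policies attaining $p$ are closed under mixing, and relative entropy is strictly convex. The minimizer is therefore unique, and the whole sequence converges. By (2), $K+\mathbb H$ is constant on these policies, so $\pi^*$ is the unique maximizer of $\mathbb H$ among them. ∎

**Proof of Corollary 1.** For $r=0$ we have $\mathbb H\ge0$, so $K=\mathbb H_{\max}-\mathbb H\le H$. The minimum error is attained, by Lemma 1. The first claim is then Theorem 1(b).

For the second, $\lambda\ge4$ and $k\ge6\lambda\log\lambda$ give $\xi_k\le\theta^{3/2}\le\theta/2\le\varepsilon$. Since $\theta(25H+\frac12)=\varepsilon-\theta/2$, both conclusions follow from Theorem 1(c). ∎

### B.3 Proof of Proposition 2

Let $\pi_j=\pi_{R_j}$ still denote the exact solution. Put $\hat d_j=1-\hat\mu_j/p$ and $\hat D_j=\mathrm{KL}(\mathbb P_{\hat\pi_j}\|\mathbb P_{\pi_{j-1}})$. By (2), $\mathrm{KL}(\mathbb P_{\hat\pi_j}\|\mathbb P_{\pi_j})\le\eta$. Applying (5) to $\hat\pi_j$ with $w_j$ and with $w_{j-1}$ gives
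$$L(w_j)-L(w_{j-1})\ge\hat D_j+c\,\mathbb E_p[y_j\hat d_j]-(1+c)\eta.$$

The triangle inequality along $\hat\mu_j,\ \mu_{\hat\pi_j},\ \mu_{\pi_{j-1}},\ \mu_{\hat\pi_{j-1}},\ \hat\mu_{j-1}$ gives $h(\hat\mu_j,\hat\mu_{j-1})\le\hat D_j^{1/2}+3\eta^{1/2}$. By Cauchy–Schwarz,
$$\tfrac{17}{25}h^2(\hat\mu_j,\hat\mu_{j-1})\le\hat D_j+\tfrac{17}8\cdot9\eta.$$
Together with Lemma 3, these bounds yield
$$c\,\mathbb E_p[\psi(u_j)-\psi(u_{j-1})]\le L(w_j)-L(w_{j-1})+20.2\,\eta.$$

Sum over $j$ and argue as in part (b). This bounds $\|k^{-1}\sum_j\hat\mu_j-p\|_1$ with an extra term $505\eta$. Replacing $\hat\mu_j$ by $\mu_{\hat\pi_j}$ costs at most $\eta$ more. ∎

### B.4 Proof of Theorem 2

**The instances.** Let $N=8k$. Let $\mathcal X$ be a set of $16k^2$ terminal states, with uniform distribution $U$. With probability $\beta$ the episode starts at $s_0$. Otherwise it starts at a state whose only action leads to an extra terminal state $\bot$. The target is $p=\beta U+(1-\beta)\delta_\bot$.

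An instance is specified by two objects:

- nested action sets $\mathbb A(s_0)=A_1\supset\dots\supset A_N$ with $|A_j|=(N+1)^{N-j}$;
- functions $f_1,\dots,f_N\ge0$ on $\mathcal X$ with $\sum_jf_j=1$ and $\mathbb E_Uf_j=1/N$.

For $j<N$, an action in $A_j\setminus A_{j+1}$ terminates in $\mathcal X$ with density
$$\tfrac12\big(1+(N+1)f_j-f_{j+1}\big)\tag{11}$$
relative to $U$. The action in $A_N$ has density $\frac12(1+Nf_N)$. All these functions are nonnegative and have mean one.

Since $|A_{j+1}|=|A_j|/(N+1)$, downward induction shows that a uniformly random action in $A_j$ has density
$$\tfrac12(1+Nf_j).\tag{12}$$
Drawing $j$ uniformly and then acting uniformly in $A_j$ gives density $1$. So $p$ is attainable. Moreover,
$$\mathbb H_{\max}=\beta(N-1)\log(N+1)\le8\beta k\log(8k+1).$$

**Answering the rounds.** Fix $A_1,\dots,A_k$ in advance. When the method submits its $j$-th reward $R_j$, let $\sigma_j=1-\sum_{i<j}f_i\ge0$. Choose $f_j$ to be a vertex of the polytope
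$$\Big\{f:\ 0\le f\le\sigma_j,\quad\mathbb E_U[f\varphi]=\frac{\mathbb E_U[\sigma_j\varphi]}{N-j+1}\ \text{ for }\varphi\in\{1,R_1,\dots,R_j\}\Big\}.$$
This polytope contains $\sigma_j/(N-j+1)$, so it is nonempty. It has $j+1$ equality constraints, so at most $j+1$ points $x$ satisfy $0<f_j(x)<\sigma_j(x)$. After the last round, set $f_l=\sigma_{k+1}/(N-k)$ for all $l>k$.

Once $\varphi$ appears among the constraints, the ratio $\mathbb E_U[\sigma_l\varphi]/(N-l+1)$ no longer changes with $l$. Hence $\mathbb E_Uf_l=1/N$ for all $l$, and $\mathbb E_U[f_lR_j]$ takes the same value for all $l\ge j$.

By (11), every action in $A_j$ then has the same value $Q_{R_j}=\frac12\mathbb E_U[(1+Nf_j)R_j]$. The policy $\pi_{R_j}$ gives these actions equal probabilities, so their joint contribution to the terminal distribution is determined by (12). The densities of all other actions involve only $f_1,\dots,f_j$.

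Thus $V_{R_j}$, $Q_{R_j}$ and, by Proposition 1, $n_{R_j}$ are determined by choices already made in round $j$. The answers are valid for the completed instance, however $A_{k+1},\dots,A_N$ are chosen.

**The error.** Let $\pi$ be the output. Choose $A_{k+1}$ to consist of the $|A_k|/(N+1)$ actions of $A_k$ that are least likely under $\pi(\cdot|s_0)$, and choose the later sets arbitrarily. Then $\pi(A_{k+1}|s_0)\le1/(N+1)$.

Let $Y$ be the union of the supports of $f_1,\dots,f_k$. An action outside $A_{k+1}$ has density at least $(N+1)f_j/2$ for some $j\le k$. It therefore reaches $Y$ with probability at least $(N+1)/(2N)$, which gives
$$\mu_\pi(Y)\ge\beta\cdot\frac N{N+1}\cdot\frac{N+1}{2N}=\frac\beta2.$$

Each $x\in Y$ satisfies either $\sum_{j\le k}f_j(x)=1$, or $0<f_j(x)<\sigma_j(x)$ for some $j\le k$. Therefore
$$U(Y)\le\frac kN+\frac1{16k^2}\sum_{j=1}^k(j+1)\le\frac14.$$
So $p(Y)\le\beta/4$, and $\operatorname{err}(\pi)\ge2\big(\mu_\pi(Y)-p(Y)\big)\ge\beta/2$. ∎

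## C PROOFS FOR SECTION 4

**Proof of Proposition 3.** By Proposition 1, the iteration is $R_{k+1}=R_k+\log(p/\mu_{\pi_{R_k}})$, up to an additive constant. Every policy reaches $+$ with probability at least $\frac12$. So $\rho_k=R_k(+)-R_k(-)$ satisfies
$$\rho_{k+1}-\rho_k\le\log\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon.$$
For $k\le(\log A)/(5\varepsilon^2)$ we get $\varepsilon\rho_k\le\log A$. By (4), the biased action then has probability at most $\frac12$.

These iterates, and all their mixtures, reach $+$ with probability at most $\frac12+\frac\varepsilon2$. Their error is therefore at least $\varepsilon$. ∎
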